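\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\def\e{\varepsilon}
\def\R{\mathbb R}\def\ZZ{\mathbb Z}\def\TT{\mathbb T}\def\LL{\mathbb L}
\def\E{\mathbf E}\def\PP{\mathbf P}
\def\A{\mathcal A}\def\X{\mathcal X}\def\cS{\mathcal S}\def\cI{\mathcal I}
\def\cT{\mathcal T}\def\cR{\mathcal R}\def\cF{\mathcal F}\def\cL{\mathcal L}
\def\cU{\mathcal U}\def\cW{\mathcal W}
\def\act{\operatorname{act}}\def\KL{\operatorname{KL}}\def\dist{\operatorname{dist}}

\title{Predictors for finite-valued signals with the spectrum known on a narrow band:
the exact worst-case noise threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper studies discrete time signals with $A$ possible real values whose spectrum is known on a
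band, up to an arbitrary error of power $\delta^2$. Signals with a noisy spectrum gap are a special
case. The band has relative measure $g$ and consists of a bounded number of arcs. We show that, as
$g\to0$, the largest entropy rate compatible with this information is
$(\log A-g\log(1/\delta))_++o(1)$. If $\delta^g$ stays below $1/A$ by a fixed margin, then a
nonlinear predictor with finite memory forecasts every such signal with a vanishing frequency of
errors. If $\delta^g$ stays above $1/A$ by a fixed margin, then no predictor does this for all
possible data on the band. For equally spaced values and a low frequency band, the entropy bound is
attained by signals with the gap itself, provided that excursions from the alphabet of arbitrarily
small power are allowed.
\end{abstract}

{\bf Key words}: discrete time signals, finite alphabets, spectrum gaps, predictors, causal filters,
entropy rate, list decoding, noise shaping.

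\section{Introduction}

An arbitrarily small spectrum gap makes a signal predictable. Dokuchaev \cite{D23} constructed
predictors and near-ideal causal filters for such signals from iterated sums, in a deterministic
setting, and left their robustness to noise for future research. For linear predictors, the effect
of noise is described by the Szeg\H{o}--Kolmogorov formula \cite{GS}: if a gap of relative measure
$g$ is filled up to the level $\delta$, then the error has order $\delta^g$. The natural parameter
for a narrow gap is therefore
\[
\nu=g\log(1/\delta).
\]

Signals with finitely many values are more rigid. By the theorems of Szeg\H{o} and Helson, an exact
gap forces them to be periodic. Borichev, Sodin and Weiss \cite{BSW} extended this to stationary
processes with a sufficiently deep spectral zero, and asked for further restrictions on the spectra
of finite-valued processes. Borwein and Erd\'elyi \cite{BE} found the related scale $e^{-c/g}$ for
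polynomials with coefficients $0,\pm1$ on short arcs. The arguments in \cite{BSW} round a linear
forecast to the nearest admissible value, and this gives a vanishing error only as $\nu\to\infty$.
Entropy bounds based on second order statistics \cite{Ta}, and the bounds for independent inputs of
Gaussian channels in \cite{SOW,CS}, also leave a positive entropy at every finite $\nu$.

The present paper shows that, for narrow bands with a bounded number of arcs, there is a threshold
at $\nu=\log A$, where $A$ is the number of values. Knowledge of the band leaves at most
$(\log A-\nu)_++o(1)$ nats per sample, as a generic system of constraints with the same information
content would. This holds for {\em all} signals, {\em all} noises of the given power, and {\em all}
data on the band. A statement about typical data would say nothing about a gap, which is a highly
atypical datum. Above the threshold we obtain predictors and causal filters with vanishing error
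frequency, while the error of linear predictors stays bounded away from zero. The bound is sharp if
the data on the band are arbitrary. For a low frequency gap, we prove sharpness for equally spaced
values, allowing excursions from the alphabet of small power.

The starting point is the exponential of the summation operator used in \cite[Section 6]{D23}; see
also \cite{D12}. It is the limit of the filters associated with a shrinking gap, and it has no
preferred time scale. This allows an argument that compares many scales. The idea of using sums of
many copies together with near-additivity of entropy is due to Hochman \cite{Ho}. Bounds for all
slices of self-similar sets, rather than typical ones, were obtained by Shmerkin \cite{Sh} and Wu
\cite{Wu}. Those results concern a fixed dimension. Here the effective dimension grows with the
length of the record, and we give a direct proof.

Section \ref{secDef} contains the definitions, and Section \ref{secM} the main theorems. The
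predictors are described in Section \ref{secR}. Section \ref{secLF} treats low frequency gaps. All
proofs are collected in Section \ref{secProof}.

\section{Problem setting}\label{secDef}

\subsection*{Some notations}

Logarithms are natural, $u_+=\max(u,0)$, and $\|\cdot\|$ is the Euclidean norm or the corresponding
operator norm. Entropy, mutual information and relative entropy are denoted by $H$, $I$ and $\KL$.
Causal transfer functions are written as series $G(z)=\sum_{t\ge0}c_tz^t$ in the delay variable,
which is $z^{-1}$ in \cite{D23}. We write $G*x$ for the output of the filter, and $G_N$ for the
lower triangular matrix $(c_{t-s})_{t,s=1}^N$.

We fix a set $\A\subset\R$ with $A\ge2$ elements, an integer $q\ge1$, and a number
$D\ge1+2\max_{a\in\A}|a|$. A {\em band} is a nonempty open subset $\Gamma$ of the unit circle $\TT$
that is symmetric under conjugation and consists of at most $q$ arcs. Its length divided by $2\pi$
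is denoted by $g$. The power of a signal $v$ in $\Gamma$ is
\[
P_\Gamma(v)=\limsup_{N\to\infty}\frac1{2\pi N}\int_{e^{i\omega}\in\Gamma}
\Big|\sum_{t=1}^Nv(t)e^{i\omega t}\Big|^2d\omega .
\]

\subsection*{Some definitions}

\begin{definition}
For $0<\delta<1$, let $\X(\Gamma,\delta)$ be the set of pairs $x:\ZZ\to\A$, $y:\ZZ\to\R$ such that
$P_\Gamma(x-y)\le\delta^2$ and $P_\TT(x-y)\le D^2$.
\end{definition}

The {\em reference} $y$ is known, and it represents the data on the band. The choice $y=0$ gives the
signals with a noisy spectrum gap.

\begin{definition}
A predictor with horizon $T\ge1$ is a sequence of Borel maps that, at each time $t$, produce an
element of $\A^T$ from $y$ and $x(s)$, $s\le t$. Its error frequency on $(x,y)$ is the upper density
of the set of $t\ge1$ at which this element differs from $(x(t+1),\dots,x(t+T))$.
\end{definition}

For a jointly stationary pair of processes, let $h(x|y)=H(x(1)\mid y,\ x(s),s\le0)$. Spectral
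measures are defined without centering.

\begin{definition}
Let $h(\Gamma,\delta)$ be the supremum of $h(x|y)$ over jointly stationary pairs such that $x$ is
$\A$-valued, $y$ is real, and the spectral measure of $x-y$ has mass at most $\delta^2$ on $\Gamma$
and at most $D^2$ on $\TT$.
\end{definition}

\section{The main result}\label{secM}

Consider a function with real Taylor coefficients of the form
\begin{equation}\label{E}
E(z)=\exp\sum_{l=1}^q\nu_l\frac{\zeta_l+z}{\zeta_l-z},\qquad \nu_l\ge0,\qquad \nu=\sum_l\nu_l>0,
\end{equation}
where the points $\zeta_l\in\TT$ are distinct. For the single point $1$, it equals
$e^{-\nu}\sum_k(2\nu)^k(1-z)^{-k}/k!$, which is a series of iterated sums.

\begin{theorem}\label{ThL}
For every function (\ref{E}),
\[
\lim_{N\to\infty}\frac1N\log\max_{s\in\R^N}\#\{x\in\A^N:\ \|E_Nx-s\|\le N\}=(\log A-\nu)_+ .
\]
\end{theorem}

\begin{theorem}\label{ThH}
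As $g\to0$, uniformly over bands $\Gamma$ and $\delta\in(0,1)$,
\[
h(\Gamma,\delta)=\big(\log A-g\log(1/\delta)\big)_++o(1).
\]
\end{theorem}

\begin{theorem}\label{ThP}
\begin{itemize}
\item[(i)] Let $\nu>\log A$, $T\ge1$ and $\e>0$. There is $g_0>0$ such that, if $g\le g_0$ and
$\delta\le e^{-\nu/g}$, then the finite memory predictor of Section \ref{secR} has error frequency
at most $\e$ on every pair from $\X(\Gamma,\delta)$.
\item[(ii)] Let $0<\nu<\log A$. There are $c,g_0>0$ such that, if $g\le g_0$ and
$\delta\ge e^{-\nu/g}$, then every predictor has error frequency at least $c$ on some pair from
$\X(\Gamma,\delta)$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{CorF}
Let $k\in\ell_1(\ZZ)$ be any kernel, causal or not, and let $\nu>\log A$ and $\e>0$. If $g$ is
small enough and $\delta\le e^{-\nu/g}$, then there is a filter, causal in $x$, whose output
$\widehat x$ satisfies $P_\TT(\widehat x-k*x)\le\e$ for all $(x,y)\in\X(\Gamma,\delta)$.
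\end{corollary}

Nonlinearity is essential. For the stationary pair (\ref{pair}) below, the Szeg\H{o}--Kolmogorov
formula shows that the best linear one-step predictor has mean square error
$\sigma^2(1+\sigma^2/\delta^2)^{-g}$, where $\sigma^2$ is the variance of $x(0)$. For
$\delta=e^{-\nu/g}$ this tends to $\sigma^2e^{-2\nu}$, on both sides of the threshold.

\section{Representation of the predictors in the time domain}\label{secR}

\begin{lemma}\label{lemG}
Let $\nu,B,\e>0$. If $g$ is small enough and $g\log(1/\delta)>\nu$, then there are an integer
$n\ge1/\e$ and a real polynomial $G$ such that $|G|\le2/\delta$ on $\Gamma$, $|G|\le2$ on
$\TT\setminus\Gamma$, and each list
\[
\cL(s)=\{x\in\A^n:\ \|G_nx-s\|^2\le Bn\},\qquad s\in\R^n,
\]
has at most $\exp\big(n(\log A-\nu)_++\e n\big)$ elements.
\end{lemma}

Take $G$ and $n$ from this lemma with $\nu=\log A$, a small $\e$, and $B=(4+4D^2)/\e$. Divide the
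time axis into blocks of length $n$. On each block,
\begin{equation}\label{block}
G*(x-y)=G_nx_{\rm block}-s,
\end{equation}
where $s$ depends on finitely many values of $y$ and finitely many values of $x$ before the block.
At time $t$, the predictor does the following.
\begin{enumerate}
\item It forms the list $\cL(s)$ for the block containing $t+1$.
\item It deletes the words that contradict the samples observed so far.
\item It outputs the string that occurs most often at the positions $t+1,\dots,t+T$ among the
remaining words.
\end{enumerate}
If no word remains, or if $t+T$ is outside the block, then the output is a fixed string. The last
two steps are the halving algorithm of online learning; see \cite{Li}.

\section{Signals with a gap at low frequencies}\label{secLF}

The lower bounds in Theorems \ref{ThH} and \ref{ThP} use a nonzero reference. We now consider the
gap itself. In this section, $\A=\{-\frac{A-1}2,\dots,\frac{A-1}2\}$ has unit spacing,
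$\LL=\A+\ZZ$, and $\Gamma=\{e^{i\omega}:|\omega|<\pi g\}$. Let $h_\eta(g,\nu)$ be the supremum of the
entropy rates of stationary $\LL$-valued processes $x$ such that $\E\dist(x(0),\A)^2\le\eta$ and the
spectral measure of $x$ has mass at most $e^{-2\nu/g}$ on $\Gamma$.

\begin{theorem}\label{ThG}
\begin{itemize}
\item[(i)] For every $\nu>0$,
\[
\lim_{\eta\to0}\liminf_{g\to0}h_\eta(g,\nu)=\lim_{\eta\to0}\limsup_{g\to0}h_\eta(g,\nu)
=(\log A-\nu)_+ .
\]
\item[(ii)] Let $0<\nu<\log A$ and $\eta>0$. There are $\mu,K_1,g_0>0$ such that, for $g\le g_0$
and every real $y$ with $\sup|y|\le\mu$, there is an $\LL$-valued signal $x$ with $\sup|x|\le K_1$,
\[
P_\Gamma(x-y)\le e^{-2\nu/g},\qquad \limsup_{N\to\infty}\frac1N\sum_{t=1}^N\dist(x(t),\A)^2\le\eta .
\]
\end{itemize}
\end{theorem}

For $A=2$, part (ii) can be compared with one-bit sigma-delta quantization at the oversampling ratio
$1/g$. The schemes of \cite{Gu,DGK} have error $2^{-r/g}$ with $r$ up to about $0.102$. Part (ii)
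reaches every $r<1$, but only for small inputs, and with additional levels at a small fraction of
times.

\section{Proofs}\label{secProof}

The letter $C$ denotes constants that depend only on $E$, $\A$, $q$ and $D$, and that may change
from line to line.

\subsection*{The matrices $E_N$}

Let $s_1\ge\dots\ge s_N$ be the singular values of $E_N$. Since $1/E$ is an inner function,
$s_N\ge1$. Also, $\sum\log s_i=\log\det E_N=\nu N$. For $\cS\subset[1,N]$, let $E_{N,\cS}$ consist
of the columns with indices in $\cS$. For $t\in\cS$, let $d_t\ge1$ be the distance from column $t$
to the span of the later columns of $E_{N,\cS}$. The product of the $d_t$ equals the product of the
singular values of $E_{N,\cS}$; we call it the volume.

Part (b) of the next lemma says that a sparse set of columns carries almost all of the logarithmic
volume, with a bounded contribution from each column.

\begin{lemma}\label{lemE}
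(a) For large $N$, there is $m\le C\sqrt N$ such that $s_{m+1}\le2$ and
$\sum_{i>m}\log s_i\le C\sqrt N$. Moreover, $s_1\le e^{C\sqrt N}$.

(b) For any $\gamma,\e\in(0,1)$, there are $J,K\ge1$ such that, for all large $N$, some union
$\cS\subset[1,N]$ of $J$ intervals satisfies $|\cS|\le\gamma N$ and
$\sum_{t\in\cS}\min(\log d_t,K)\ge(\nu-\e)N$.
\end{lemma}

{\em Proof.} Let $e_t$ and $\sigma_t$ be the Taylor coefficients of $E$ and $1/E$. The function $E$
is bounded at infinity. Hence, by the residue theorem, for $t\ge1$,
\[
e_t=\sum_l\zeta_l^{-t}\varphi_l(t),\qquad
\varphi_l(u)=-\frac1{2\pi i}\oint E(z)(z/\zeta_l)^{-u}\frac{dz}z ,
\]
where the integral is over a small circle around $\zeta_l$. The functions $\varphi_l$ are entire.
Taking a radius of order $(1+|u|)^{-1/2}$ gives $|\varphi_l(u)|\le Ce^{C\sqrt{|u|}}$. In particular,
$s_1\le\sum_{t<N}|e_t|\le e^{C\sqrt N}$.

Put $r=e^{-1/N}$. Since $\sum\sigma_t^2=1$,
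\[
\sum_i(1-s_i^{-2})=\sum_t\min(t,N)\sigma_t^2
\le\frac N\pi\int_{-\pi}^\pi\big(1-|E(re^{i\omega})|^{-2}\big)d\omega\le C\sqrt N .
\]
Here we used that the integrand is at most $\min(1,CN^{-1}\max_l|e^{i\omega}-\zeta_l|^{-2})$. Since
$\log s\le1-s^{-2}$ on $[1,2]$, statement (a) follows.

For (b), let $\rho_J$ denote positive quantities that do not depend on $N$ and tend to zero as
$J\to\infty$ with $\gamma$ fixed. The estimates below hold when $N$ is large, depending on $J$.

Let $\cI$ be an interval with $|\cI|\le2N/J$, and let $k=\lceil C\sqrt N/\log J\rceil$. For a row
$t>\max\cI$, expand $s\mapsto\varphi_l(t-s)$ at $\min\cI$. By Cauchy's estimate in a disc of radius
$N$, the remainder after $k$ terms is at most $e^{C\sqrt N}(2/J)^k\le1$ on $\cI$. The entries of the
other rows of $E_{N,\cI}$ are at most $Ce^{C\sqrt{|\cI|}}$. Therefore $E_{N,\cI}=Q_\cI+R_\cI$, where
$\|R_\cI\|\le e^{\rho_J\sqrt N}$ and every row of $Q_\cI$ has the form
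\begin{equation}\label{row}
f(s)=\sum_l\zeta_l^sp_l(s),\qquad \deg p_l<k.
\end{equation}
The rank of $Q_\cI$ is at most $qk$. We bound the first $qk$ singular values of $E_{N,\cI}$ by
$s_1$, the next ones up to index $m$ by $e^{\rho_J\sqrt N}$, and the others by $s_i$. This gives
\begin{equation}\label{short}
\log{\rm vol}\,E_{N,\cI}\le\rho_JN .
\end{equation}

Divide $[1,N]$ into $J$ intervals $\cI$ of nearly equal length. Let $\cS$ consist of the first
$\lfloor\gamma|\cI|\rfloor$ points of each of them. Put $b=\lfloor\gamma|\cI|/(qk)\rfloor$, and let
$Z$ be the shift by $b$. The operator $\prod_l(Z-\zeta_l^b)^k$ annihilates (\ref{row}). Every point
of $\cI$ is obtained from one of its first $b$ points by $i\le2qk/\gamma$ shifts. The divided
differences of order $j$ of $Z^i$ at points of $\TT$ are at most $\binom ij$ in modulus. By Newton's
formula, the remainder of $Z^i$ modulo the annihilating polynomial has coefficients of total modulus
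at most
\[
\sum_{j<qk}\binom ij2^j\le(4e/\gamma)^{qk}.
\]
This expresses every column of $Q_\cI$ through the columns with indices in $\cS\cap\cI$. We obtain a
matrix $\Lambda$ such that both $\|\Lambda\|$ and $\|E_N-E_{N,\cS}\Lambda\|$ are at most
$e^{\rho_J\sqrt N}$. The singular values of $E_{N,\cS}$ are at least $1$, so
$s_i\le2e^{\rho_J\sqrt N}s_i(E_{N,\cS})$ for $i\le m$. By (a),
$\sum_\cS\log d_t\ge(\nu-\rho_J)N$. Fix $J$ with $\rho_J\le\e/2$.

It remains to truncate. Let $d^{(i)}$ be the distance from the first column of $E_N$ to the span of
the next $i-1$ columns. It does not increase with $i$. By the Toeplitz structure, $d_t\le d^{(i)}$
if $t$ is the $i$-th point from the end of its interval in $\cS$. Let $L=\lfloor N/J'\rfloor$, with
a new parameter $J'$. Among the first $L$ columns of $E_{2N}$, the $i$-th one from the end is at
distance at least $d^{(i)}$ from the span of the later ones. Hence (\ref{short}) gives
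$\sum_{i\le L}\log d^{(i)}\le\rho_{J'}N$. It follows that $\log d^{(i)}\le K:=1+2J'\rho_{J'}$ for
$i\ge L$, and truncation at $K$ loses at most $J\rho_{J'}N$. Choose $J'$ with $J\rho_{J'}\le\e/2$.
$\Box$

\medskip
Let $\Pi$ be the orthogonal projection onto the first $m$ left singular vectors of $E_N$. For
$x\in\R^N$, let $V_N(x)$ be the vector $\Pi E_Nx$ with its $m$ coordinates in this basis rounded to
integers. Then
\begin{equation}\label{V}
\|\Pi E_Nx-V_N(x)\|\le\sqrt m,\qquad \|E_Nx-\Pi E_Nx\|\le2\|x\| .
\end{equation}
A subset of $\A^N$, or a random vector with values in that subset, is called {\em localized} if the
subset is contained in $\{x:\|E_Nx-s\|\le N\}$ for some $s$. Lemma \ref{lemE}(a) gives three facts
for large $N$.
\begin{itemize}
\item[(V1)] Every level set of $V_N$ in $\A^N$ is localized.
\item[(V2)] On any set $\{x:\|E_Nx-s\|\le N^2\}$, the map $V_N$ takes at most $e^{o(N)}$ values.
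\item[(V3)] On the ball $\|x\|\le D\sqrt N$, it takes at most $e^{\nu N+o(N)}$ values.
\end{itemize}

\subsection*{Two entropy inequalities}

Fix $h_0\in(0,\log A]$. For a law $\pi$ on $\A$, put $\phi(\pi)=\min(1,H(\pi)/h_0)$. For a random
vector $X\in\A^N$, define
\[
\act(X)=\sum_t\E\,\phi\big({\rm Law}(X(t)\mid X(s),s<t)\big)\ \ge\ H(X)/\log A .
\]
This counts the times at which the next sample is uncertain. We define $\act(X|U)$ by adding $U$ to
each condition. By concavity of $\phi$, additional conditioning does not increase $\act$. By
Pinsker's inequality and the uniform continuity of $\phi$, conditioning on a variable of entropy
$o(N)$ changes $\act$ by $o(N)$.

\begin{lemma}\label{lemA}
For every $\e>0$, there are integers $M,r_0\ge2$ with the following property. Let $r\ge r_0$, let
$n$ be large depending on $r$ and $\e$, and let $N=rn$. Let $X\in\A^N$ be any random vector, with
consecutive blocks $X_1,\dots,X_r$ of length $n$, and let $V=V_N(X)$. Then
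\[
H(V)\ge\nu\act(X)-\e N-\Delta,\qquad \Delta=M\sum_j\big[I(X_j;V)+I(X_j;X_{\ne j})\big].
\]
\end{lemma}

It is important that $M$ does not depend on $r$.

\medskip
{\em Proof.} We may assume that $\e<\min(\nu,1)$, and it suffices to obtain an error $C\e N$.

{\em Step 1: the parameters.} Consider $2M$ independent $\A$-valued variables with laws $\pi^k$,
such that the average of $\phi(\pi^k)$ is at least $\e$. A sum $\xi$ of these variables with fixed
signs has variance at least $c_\e M$. By the Berry--Esseen theorem, it falls in any given unit
interval with probability $O_\e(M^{-1/2})$. Hence there is $C_\e\ge1$, independent of $M$, such that
\begin{equation}\label{conc}
\E\exp\big(-(\xi-c)^2/\varrho^2\big)\le C_\e\varrho/\sqrt M\qquad(c\in\R,\ \varrho\ge1).
\end{equation}
Choose $\gamma$ with $\gamma(\log C_\e+4D^2)\le\e$. Take $J,K$ from Lemma \ref{lemE}(b). Then take
integers $M\ge e^{2K}$, $r_1\ge2JK/\e$ and $r_0\ge2Kr_1/\e$.

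{\em Step 2: a sparse set of blocks.} Let $\pi_t$ be the law of $X(t)$ given the earlier samples of
its block, and let $\alpha_t=\E\phi(\pi_t)$. Then $\sum\alpha_t\ge\act(X)$. Apply Lemma
\ref{lemE}(b) with the length $L=r_1n$. Put $\kappa_t=\min(\log d_t,K)$ on $\cS$, and $\kappa_t=0$
on the rest of $[1,L]$. Tile $\ZZ$ by windows of length $L$, each carrying a copy of $\cS$, $d_t$
and $\kappa_t$. By averaging over the $L$ offsets, some tiling satisfies
\[
\sum_{t=1}^N\kappa_t(\alpha_t-\e)_+\ge(\nu-\e)(\act(X)-\e N).
\]
Let $\cT$ be the union of the blocks contained in a copy of $\cS$ whose window lies in $[1,N]$.
Restricting the sum to $\cT$ loses at most $2KL+2JKnN/L\le2\e N$. Thus
\begin{equation}\label{load}
|\cT|\le\gamma N,\qquad \sum_{t\in\cT}\kappa_t(\alpha_t-\e)_+\ge\nu\act(X)-C\e N .
\end{equation}

{\em Step 3: a Markov chain.} A {\em $j$-step} from a value $v$ of $V$ is defined as follows. Draw
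$X'$ from the law of $X$ given $V=v$. Redraw its $j$-th block from the conditional law of $X_j$
given the other blocks, and call the result $X''$. Move to $V_N(X'')$, and {\em record} the blocks
$X_j'$ and $X_j''$.

Start from $V^0$, distributed as $V$. For each block $j$ in $\cT$, in turn, make $M$ consecutive
$j$-steps. Let $V^1$ be the final state and $\cR$ the collection of all records. Every $X'$ and
every $X''$ has the law of $X$. Given the whole preceding history, $X_j'$ has entropy $H(X_j|V)$.
Given this history and $X'$, the record $X_j''$ has entropy $H(X_j|X_{\ne j})$. By the chain rule,
and since $H(V^1)=H(V)$,
\begin{equation}\label{Sigma}
\Sigma:=2M\sum_{j\ {\rm in}\ \cT}H(X_j)-H(\cR\mid V^0,V^1)\le\Delta+H(V).
\end{equation}

Let $W$ be the sum of $X''-X'$ over all steps. It is supported in $\cT$. We claim that
$\E W(t)^2\le MD^2$; this is a Markov type estimate in the sense of Ball \cite{Ba}. Let $t$ lie in
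block $j$, and let $\xi_1,\dots,\xi_M$ be the contributions of the $j$-steps to $W(t)$. In a
$j$-step, $X'$ and $X''$ are conditionally independent and identically distributed given the blocks
other than $j$. Hence the transition operator $\mathcal P$ is positive semidefinite. Further, if
$f(v)$ is the mean of $\xi_i$ given that the step starts at $v$, then $-f(v)$ is its mean given that
the step ends at $v$. Thus $\E\xi_i\xi_{i'}=-\langle f,\mathcal P^{i'-i-1}f\rangle\le0$ for $i<i'$.
Since $|\xi_i|\le D$, the claim follows. Now (\ref{V}) gives
\[
\E\|E_NW-(V^1-V^0)\|^2\le4MD^2\gamma N+(2Mr)^2m .
\]

{\em Step 4: a lower bound for $\Sigma$.} For $t\in\cT$, let $\cR(t)\in\A^{2M}$ consist of the
entries of the records at position $t$. Let $\cF_t$ be generated by $V^0$, $V^1$ and $\cR(s)$,
$s<t$. On a window, $E_NW-(V^1-V^0)$ equals $E_{L,\cS}W|_\cS$ minus a vector determined by $V^0$,
$V^1$ and the values of $W$ before the window. Orthogonalize the columns of $E_{L,\cS}$, starting
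from the last one. This gives $\cF_t$-measurable numbers $c_t$ such that
\begin{equation}\label{pred}
\sum_{t\in\cT}d_t^2\,\E(W(t)-c_t)^2\le\E\|E_NW-(V^1-V^0)\|^2\le4MD^2\gamma N+o(N).
\end{equation}

Let $\pi_t^k$ be the law $\pi_t$ evaluated at the earlier entries of the $k$-th record of the block
containing $t$. By the chain rule,
\[
\Sigma=\sum_{t\in\cT}\E\KL\Big({\rm Law}(\cR(t)\mid\cF_t)\,\Big\|\,\bigotimes_{k=1}^{2M}\pi_t^k\Big).
\]
The event that the average of $\phi(\pi_t^k)$ is at least $\e$ belongs to $\cF_t$, and it has
probability at least $(\alpha_t-\e)_+$. On this event, we use the inequality
$\KL(P\|Q)\ge\E_Pf-\log\E_Qe^f$ and (\ref{conc}) with $\varrho=\sqrt Me^{-\kappa_t}\ge1$. The
divergence at $t$ is then at least
\[
\kappa_t-\log C_\e-M^{-1}d_t^2\,\E\big[(W(t)-c_t)^2\mid\cF_t\big].
\]
Outside this event it is nonnegative. By (\ref{load}), (\ref{pred}) and the choice of $\gamma$, we
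obtain $\Sigma\ge\nu\act(X)-C\e N$. Together with (\ref{Sigma}), this proves the lemma. $\Box$

\medskip
The next lemma removes the term $\Delta$ by a choice of scales. In its statement and proof, all
lengths are powers of two. Let $H_n(X)$ be the sum of the entropies of the consecutive blocks of $X$
of length $n$. It does not increase with $n$.

\begin{lemma}\label{lemB}
Let $0\le\theta\le\nu$, $\lambda>0$ and $\lambda\ge1-(\nu-\theta)/\log A$. For any $\e>0$, any $n$,
and all large $N$, every localized random vector $X\in\A^N$ satisfies
\[
H(X)+\theta\act(X)\le\lambda H_n(X)+\e N .
\]
\end{lemma}

{\em Proof.} Let $\Psi(N,n)$ be the supremum of $N^{-1}[H(X)+\theta\act(X)-\lambda H_n(X)]$ over
localized $X\in\A^N$. These numbers are bounded. Put
\[
\psi(r)=\limsup_{n\to\infty}\Psi(rn,n),\qquad \psi=\limsup_{r\to\infty}\psi(r).
\]
Since $H_n\ge H_{N/r}$ for large $N$, it suffices to prove that $\psi\le0$.

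Fix $\e$, take $M,r_0$ from Lemma \ref{lemA}, and let $\eta=\e\min(1,\lambda/M)$. Choose $r\ge r_0$
with $\psi(r)<\psi+\eta$. Then choose an integer $p\ge Mr\e^{-1}\log A$, and $r'\ge r^p$ with
$\psi(r')>\psi-\eta$. For arbitrarily large $n$ and $N=r'n$, there is a localized $X$ with
\begin{equation}\label{ext}
H(X)+\theta\act(X)\ge\lambda H_n(X)+(\psi-\eta)N .
\end{equation}
Since $0\le H_\ell(X)\le N\log A$, one of the lengths $\ell=r^in$, $0\le i<p$, satisfies
\begin{equation}\label{flat}
H_\ell(X)-H_{r\ell}(X)\le\e N/(Mr).
\end{equation}
Inequality (\ref{ext}) remains true with $H_\ell$ in place of $H_n$.

Let $Y$ run over the blocks of $X$ of length $r\ell$. Let $Y_1,\dots,Y_r$ be the sub-blocks of $Y$ of
length $\ell$, and let $V_Y=V_{r\ell}(Y)$. Given the samples before $Y$, we have
$\|E_{r\ell}Y-s\|\le N\le(r\ell)^2$ for a known $s$. By (V2), the entropy of $V_Y$ given these
samples is $o(\ell)$. In the chain rules for $H$ and $\act$, we add $V_Y$ to the condition and then
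drop the earlier samples. This gives
\begin{equation}\label{split}
H(X)+\theta\act(X)\le\sum_Y\big[H(Y|V_Y)+\theta\act(Y|V_Y)\big]+o(N).
\end{equation}

By (V1), the conditional laws of $Y$ given $V_Y$ are localized. By the choice of $r$, the sum in
(\ref{split}) is at most $\lambda\sum_{Y,j}H(Y_j|V_Y)+(\psi+\eta)N$. Comparison with (\ref{ext})
gives, for large $n$,
\[
\sum_{Y,j}I(Y_j;V_Y)\le3\eta N/\lambda\le3\e N/M .
\]
Also, $I(Y_j;Y_{\ne j})\le\sum_iH(Y_i)-H(Y)$, so (\ref{flat}) gives
$\sum_{Y,j}I(Y_j;Y_{\ne j})\le\e N/M$. Lemma \ref{lemA} now yields
$\sum_YH(V_Y)\ge\nu\sum_Y\act(Y)-5\e N$. Since $H(Y|V_Y)=H(Y)-H(V_Y)$, the right-hand side of
(\ref{split}) is at most
\[
\sum_Y\big[H(Y)-(\nu-\theta)\act(Y)\big]+6\e N\le\lambda H_{r\ell}(X)+6\e N .
\]
By (\ref{ext}), $\psi\le7\e$. Since $\e$ is arbitrary, $\psi\le0$. $\Box$

\subsection*{Lists, entropy and prediction}

{\em Proof of Theorem \ref{ThL}.} Apply Lemma \ref{lemB} to the uniform law on a localized set, with
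$\theta=0$, $n=1$ and $\lambda=(1-\nu/\log A)_++\e$. This proves the upper bound for powers of two.

For general $N$, use blocks whose length $n$ is a power of two between $N^{2/3}$ and $2N^{2/3}$,
with a remainder shorter than $n$. By (V2) and (V1), each block lies in a union of $e^{o(n)}$
localized sets once the earlier blocks are given. Multiplying the bounds for the blocks gives the
upper bound.

The lower bound follows from (V1), (V3) and the pigeonhole principle. $\Box$

\medskip
{\em Proof of Lemma \ref{lemG}.} Choose a smooth symmetric function $u$ on $\TT$, supported in
$\Gamma$, with mean $\nu$ and $0\le u\le\log(1/\delta)$. The outer function
\[
G^0(z)=\exp\Big(\frac1{2\pi}\int_{-\pi}^\pi
\frac{e^{i\omega}+z}{e^{i\omega}-z}\,u(e^{i\omega})d\omega\Big)
\]
has real coefficients, is smooth on $\TT$, and has modulus $e^u$ there. For any $n$, a sufficiently
long Taylor polynomial $G$ of $G^0$ satisfies the required bounds and has $G_n=G^0_n$.

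Suppose that the lemma fails along a sequence with $g\to0$. Along a subsequence, the measures
$u\,d\omega/2\pi$ converge weakly to a measure of mass $\nu$ supported on at most $q$ points. Then
$G^0$ converges coefficientwise to a function (\ref{E}). Fix $n\ge\max(1/\e,(\sqrt B+D)^2)$ so large
that the quantity under the limit in Theorem \ref{ThL} is within $\e$ of that limit. Eventually
$\|G^0_n-E_n\|\le1$, and then every list $\cL(s)$ is localized. This is a contradiction. $\Box$

\medskip
{\em Proof of Theorem \ref{ThH}.} Take $G$ and $n$ from Lemma \ref{lemG} with $B=(4+4D^2)/\e$. For
an admissible pair, the process $G*(x-y)$ has second moment at most $4+4D^2$. By (\ref{block}), the
block $x(1),\dots,x(n)$ belongs to its list with probability at least $1-\e$. The list is determined
by $y$ and the past. Hence
\[
nh(x|y)\le\log2+n(\log A-\nu)_++\e n+\e n\log A .
\]
Apply this for the finitely many values $\nu=\e,2\e,\dots$ up to the first one exceeding $\log A$.
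Together with the trivial bound $\log A$, this gives the upper estimate uniformly in $\delta$.

For the lower estimate, let the $x(t)$ be independent and uniform on $\A$, with mean $\bar a$ and
variance $\sigma^2$. Let $\xi$ be an independent standard Gaussian white noise, and let $\Phi$ be
the ideal filter with pass band $\Gamma$. Put
\begin{equation}\label{pair}
y=\bar a+\Phi(x-\bar a+\delta\xi).
\end{equation}
The spectral density of $x-y$ is $\delta^2$ on $\Gamma$ and $\sigma^2$ elsewhere, so the pair is
admissible. Given the values of $x$ outside $[1,N]$, the process $y$ is the output of a linear
Gaussian channel with input $x(1),\dots,x(N)$. Its Gram matrix is $\delta^{-2}\Phi^{(N)}$, where
$\Phi^{(N)}$ is the $N\times N$ section of $\Phi$. Gaussian inputs maximize the information, so
\[
Nh(x|y)\ge N\log A-\tfrac12\log\det\big({\rm Id}+\sigma^2\delta^{-2}\Phi^{(N)}\big).
\]
By Szeg\H{o}'s limit theorem \cite{GS}, $N^{-1}\log\det$ tends to $g\log(1+\sigma^2/\delta^2)$. Thus
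$h(x|y)\ge\log A-g\log(1/\delta)-Cg$. $\Box$

\medskip
{\em Proof of Theorem \ref{ThP} and Corollary \ref{CorF}.} In (i), Parseval's identity gives
$P_\TT(G*(x-y))\le4+4D^2$. Hence the blocks that do not belong to their lists have upper density at
most $\e$. In any other block, a wrong vote at time $t$ implies that at least half of the remaining
words are deleted by time $t+T$. So each residue class modulo $T$ contains at most $\e n/\log2$
wrong votes in this block. At most $T$ times per block have no vote. The error frequency is therefore
at most $(1+3T)\e$, and we rescale $\e$.

For the corollary, replace $x(t+1),\dots,x(t+T)$ in $(k*x)(t)$ by their forecasts, and omit the
later samples. The power of the error is at most
\[
2D^2\Big(\e\|k\|_{\ell_1}^2+\Big(\sum_{s<-T}|k(s)|\Big)^2\Big).
\]
Choose $T$ large and then $\e$ small.

In (ii), take the pair (\ref{pair}). By the ergodic theorem, the periodograms of $x-y$ converge
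weakly to its spectral measure almost surely. This measure has no atoms, so the pair belongs to
$\X(\Gamma,\delta)$ almost surely. For small $g$, we have $h(x|y)\ge(\log A-\nu)/2$. By Fano's
inequality, every forecast of $x(t+1)$ is wrong with probability at least some $c>0$. By Fatou's
lemma, the expected error frequency is at least $c$. $\Box$

\subsection*{Construction of signals with a gap}

{\em Proof of Theorem \ref{ThG}.} For the upper bound in (i), write $x=x^\circ+b$, where
$x^\circ(t)$ is the point of $\A$ nearest to $x(t)$. The entropy rate of $x$ is at most
$H(b(0))+h(x^\circ|b)$. The first term tends to zero with $\eta$, since $b(0)$ is an integer and
$\E b(0)^2\le\eta$. Theorem \ref{ThH}, with the reference $-b$, bounds the second term.

If $\nu\ge\log A$, then the zero signal or an alternating signal gives the lower bound. Let
$\nu<\log A$. Put
\[
E(z)=\exp\Big(\nu\frac{1+z}{1-z}\Big),\qquad \widetilde E(z)=\frac{E(z)}{1-z},\qquad
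\|u\|_*=\|\widetilde E_nu\|_\infty\quad(u\in\R^n).
\]
We fix a small $\e>0$. Then we choose, in this order, large numbers $R$ and $K$, large powers of two
$n$ and $N$, and a small $g$. The signal will be built block by block, each block approximating a
target in the norm $\|\cdot\|_*$. Steps 2--4 show that few targets are difficult, and Step 6 shows
that these are rarely met.

{\em Step 1: the shaping filter.} Let $\chi$ be a smooth even probability density supported in
$[-2,2]$, with $\chi\ge(1-\e)/2$ on $[-1,1]$. Let
\[
F(z)=\sum_tf_tz^t
=(1-z)\exp\Big(-\nu\int\frac{e^{i\pi gu}+z}{e^{i\pi gu}-z}\,\chi(u)du\Big).
\]
Then $|F|\le2e^{-(1-\e)\nu/g}$ on $\Gamma$, and $F\to1/\widetilde E$ coefficientwise as $g\to0$. On
$\TT$, the derivative of the exponent is $O(\max(|\omega|,g)^{-2})$. Hence
$|F(e^{i\omega})|\le|\omega|$ and $|dF(e^{i\omega})/d\omega|\le C/|\omega|$. It follows that
$\int|F(e^{i(\omega+u)})-F(e^{i\omega})|^2d\omega\le C|u|^{3/2}$. Parseval's identity and the
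Cauchy--Schwarz inequality on dyadic intervals now give
\begin{equation}\label{tail}
\sum_{s\ge t}|f_s|\le Ct^{-1/4}\qquad(t\ge1),
\end{equation}
uniformly in $g$. The same bound holds for $1/\widetilde E$, so $\|u\|_\infty\le C\|u\|_*$.

The matrix $\widetilde E_n$ is triangular with diagonal $e^\nu$. Therefore successive rounding
gives, for each $u$, a point $x\in\LL^n$ with $\|x-u\|_*\le e^\nu$. It also gives, for each
$t\le n$, a vector $b^t\in\ZZ^n$ with $\|b^t\|_*\le e^\nu$ whose first nonzero entry is $b^t(t)=1$.

{\em Step 2: the measure of a ball.} Put $\beta=R^{-20}$ and $K_0=R^2/\beta$. Call $u\in\R^n$
{\em small} if $\|u\|\le\beta\sqrt n$. Let $\PP_R$ be the product law on $\LL^n$ proportional to
$\exp(-\|x\|^2/2R^2)$. We claim that, for small $u$,
\begin{equation}\label{ball}
\PP_R\{x:\ \|x-u\|_*\le K_0\}\ge e^{-(\nu+C\beta)n}.
\end{equation}
We use Klein's randomized rounding \cite{Kl}. Let $\xi$ be the output of the filter
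$(1-(1-\beta)z)\widetilde E(z)$ applied to $x-u$. Given the earlier samples, $\xi(t)$ ranges over a
translate of $e^\nu\ZZ$ as $x(t)$ ranges over $\LL$. Draw it from the points with $|\xi(t)|\le R^2$,
with probabilities proportional to $\exp(-\xi(t)^2/2R^2)$. Then $\|x-u\|_*\le K_0$.

By Poisson summation, $\xi(t)$ has conditional second moment $R^2+O(\beta)$ and conditional entropy
$\log(\sqrt{2\pi e}R)-\nu+O(\beta)$. The inverse filter has modulus at most $1+\beta$, so
$\E\|x\|^2\le(1+C\beta)R^2n$. The normalizing factor of $\PP_R$ is $(\sqrt{2\pi}R+O(\beta))^n$.
Consequently $\KL({\rm Law}(x)\|\PP_R)\le(\nu+C\beta)n$, which implies (\ref{ball}).

{\em Step 3: labels.} Let $K\ge K_0$. Let $\cU$ be a maximal set of small vectors with pairwise
$*$-distances greater than $2K$; we call its elements {\em labels}. For large $n$,
\begin{equation}\label{labels}
|\cU|\le e^{(\nu+\tau)n},\qquad\hbox{where } \tau=\tau(K)>0 \hbox{ tends to zero as } K\to\infty .
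\end{equation}
Indeed, by (\ref{V}), the partial sums of $E_nu-V_n(u)$ have total variation at most $3n$. Hence
they stay within $K$ of a path that starts at zero and makes at most $3n/K$ jumps $\pm K$, with
simultaneous jumps allowed. There are at most $e^{\tau n/2}$ such paths. A label is determined by
$V_n(u)$ and its path, so (V3) gives (\ref{labels}). We take $K$ so large that $\tau\le\e\beta$.

Next, at least half of the words $x\in\A^n$ are within $*$-distance $K$ of a small vector. To see
this, let $x$ be uniform on $\A^n$, and let $v=E_nx-\Pi E_nx$. Take a large power of two $L$. Form
$v'$ from $v$ by replacing the entries of modulus greater than $L$ by zero, and then subtracting the
mean on each consecutive interval of length $L$. For $u=x-E_n^{-1}v'$, we have
\[
\|x-u\|_*\le2L^2,\qquad \|u\|\le\|E_n^{-1}\Pi E_nx\|+\|v-v'\| .
\]
The matrix $E_n^{-1}\Pi E_n$ is an orthogonal projection of rank $m$. The entries of $x$ are
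independent, bounded and centered, and the map $x\mapsto v$ has norm at most $2$. In particular,
$\E v(t)^4\le C$. Therefore $\E\|u\|^2\le C(m+n/L)$. It suffices to take $L$ large and $K\ge2L^2$.

Call a label {\em rich} if at least $\frac14A^ne^{-(\nu+\tau)n}$ words lie within $*$-distance $3K$
of it. By (\ref{labels}), at least $A^n/4$ words are that close to a rich label. The words that are
that close to one label form a localized set. By Theorem \ref{ThL}, there are at least
$e^{\nu n-o(n)}$ rich labels.

{\em Step 4: bad labels are exponentially rare.} Call a label $u$ {\em good} if there are a rich
label $u'$ and a vector $b\in\ZZ^n$ with $\|b\|^2\le\e n$ and $\|u-u'-b\|_*\le2K$. Otherwise call it
{\em bad}. We claim that fewer than $e^{(\nu-\beta)n}$ labels are bad.

Suppose not. The balls of $*$-radius $K_0$ around distinct labels are disjoint. By (\ref{ball}),
their union over bad labels and their union over rich labels both have $\PP_R$-measure at least
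$e^{-C\beta n}$. Remove from these two sets all $x$ with
\[
\sum_{t:\,|x(t)|>R^2}x(t)^2>n/R .
\]
By the exponential Chebyshev inequality with parameter $1/(4R^2)$, this removes measure at most
$e^{-n/(8R^3)}$, so the lower bounds persist.

In a product of $n$ probability spaces, two sets of measure at least $e^{-\alpha n}$ contain points
that differ in at most $\sqrt{2\alpha}\,n$ coordinates; this follows from the bounded differences
inequality \cite{Mc}. The difference $b$ of such points is an integer vector with
$\|b\|^2\le C(R^4\sqrt\beta+1/R)n\le\e n$, if $R$ is large. So one of the bad labels is good, which
is a contradiction.

For a good label $u$, let $\cW(u)$ consist of the vectors $x+b$, where $x\in\A^n$ and
$\|x-u'\|_*\le3K$. They lie within $*$-distance $5K$ of $u$. For a bad label, let $\cW(u)$ consist
of the single point obtained by successive rounding. Its norm is at most $C\sqrt n$.

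{\em Step 5: the signal.} We construct $x(t)$ for $t\ge1$ in blocks of length $n$, and define $w$ by
$x-y=F*w$ for $t\ge1$, with $w(t)=0$ for $t\le0$. Suppose that $|w|\le9K$ before the current block.
On this block, $x=u+F_nw$, where $u$ is already known. By (\ref{tail}), $|u(t)|\le\mu+CKt^{-1/4}$ at
the $t$-th position of the block. So $u$ is small if $\mu=\beta/2$ and $n$ is large.

Choose, by a fixed rule, a label $U$ with $\|U-u\|_*\le2K$. Draw the block of $x$ uniformly from
$\cW(U)$. With probability $\tau$, add to it the vector $b^t$ with a uniformly chosen $t$. Then
$\|x-u\|_*\le8K$. Since $F_n^{-1}\to\widetilde E_n$, the bound $|w|\le9K$ persists for small $g$.
Thus $x$ takes values in the finite set $\A'=\LL\cap[-CK,CK]$, and
\begin{equation}\label{gap}
P_\Gamma(x-y)\le CK^2e^{-2(1-\e)\nu/g}.
\end{equation}

{\em Step 6: bad labels are rarely visited.} The conditional law of $x(t)$ given the past depends
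only on the current label and the earlier samples of the block. If these samples agree with a word
from $\cW(U)$, then the possible addition of $b^t$ gives this law at least two atoms. There are
finitely many cases. Hence all these laws have entropy at least some $h_0>0$, which does not depend
on $g$ or $y$.

Let $X$ consist of $N/n$ consecutive blocks, with labels $U_j$, and condition on any earlier
history. Then $\act(X)\ge(1-\tau)N$. For small $g$, we have
$\|\widetilde E_N(X-u)\|_\infty\le10K$ with a fixed vector $u$. Hence
$\|E_N(X-u)\|\le20K\sqrt N$, and $X$ is localized. Apply Lemma \ref{lemB} with the alphabet $\A'$,
$\theta=\nu$, $\lambda=1$ and the error $\tau$. Each block depends on the past only through its
label, so
\[
\sum_jH(U_j)\ge H_n(X)-H(X)\ge(\nu-C\tau)N .
\]
On the other hand, (\ref{labels}) and Step 4 give
\[
H(U_j)\le\log2+n\big(\nu+\tau-\beta\,\PP(U_j\hbox{ is bad})\big).
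\]
So the expected proportion of bad labels is at most $C\tau/\beta\le C\e$. Consequently,
\begin{equation}\label{final}
\E\sum_t\dist(X(t),\A)^2\le C\e N,\qquad H(X)\ge(\log A-\nu-C\e)N .
\end{equation}

For (ii), choose in each successive interval of length $N$ an outcome for which the sum in
(\ref{final}) does not exceed its mean.

For (i), let $y=0$, and take a weak limit point of the averages of the shifts of the law of $(x,w)$.
The limit is stationary, and it satisfies $x=F*w$ and $|w|\le9K$. So the spectral mass of $x$ on
$\Gamma$ obeys the bound in (\ref{gap}), and $\E\dist(x(0),\A)^2\le C\e$. By concavity and
subadditivity of entropy, its entropy rate is at least $\log A-\nu-C\e$.

Finally, apply the construction with a slightly larger $\nu$ and a sufficiently small $\e$. This
absorbs the factors $CK^2$ and $1-\e$ in (\ref{gap}), and completes the proof. $\Box$

\section{Concluding remarks}

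\begin{enumerate}
\item The results are asymptotic. The proofs give no useful estimate for $g_0$ or for the block
length, and the predictor forms its lists by exhaustive search. An efficient predictor near the
threshold remains to be found.
\item For exactly $\A$-valued signals and $y=0$, we proved that $\nu>\log A$ is sufficient for
prediction. We did not prove that it is necessary, since Theorem \ref{ThG} needs $\eta>0$. A version
of its part (ii) with $\eta=0$ would give the optimal mean square exponent of one-bit quantization
for small inputs.
\item The bound on the number of arcs is used in the passage to the limit (\ref{E}) and in Lemma
\ref{lemE}. We do not know whether Theorem \ref{ThH} holds uniformly over all symmetric open sets of
small measure.
\end{enumerate}

\end{document}
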